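# Correlation Stress Testing on Chordal Patterns: Sharp Conditioning and Global Iteration Bounds for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlation stress testing asks for the correlation matrix nearest to a target when some correlations are held fixed. Qi and Sun proved that a dual Newton method converges quadratically when the fixed correlations form a positive definite block. A theorem of Qi extends this to chordal patterns with positive definite blocks. Both results are asymptotic. In this paper, we give a global, non-asymptotic analysis of the same method for every chordal pattern and all feasible data, with singular blocks handled by one explicit reduction. Wherever the dual residual is below an explicit threshold, we bound the generalized Hessians from below, and this bound is sharp up to an absolute constant. Consequently, the number of iterations is polynomial in the dimension, the norms of the target and the starting point, the reciprocal of the smallest nonzero eigenvalue of the fixed blocks, and $\log(1/\varepsilon)$. Convergence is quadratic in an explicit ball, whose radius also depends on an eigenvalue gap at the solution. For the band pattern, the linear rate has no explicit dependence on the dimension. Chordality is necessary: every other pattern admits strictly feasible data and starting points for which the method converges at best linearly.

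Subject classifications: Finance: portfolio. Programming: nonlinear.

## 1 Introduction

In a correlation stress test, some entries of the current correlation matrix $C$ are changed to express a scenario, while those in an index set $\mathcal B$ keep their values. The resulting target $\widehat C$ may be indefinite, and must then be repaired before a value-at-risk can be computed (Finger 1997; Turkay, Epperlein, and Christofides 2003). Qi and Sun (2010) take as the repair the solution $X^*$ of

$$
\begin{array}{ll}
\min & \frac12\|X-\widehat C\|^2\\
\text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\
& X_{ij}=C_{ij},\quad (i,j)\in\mathcal B,\\
& X-\tau I\succeq0,
\end{array}\tag{1}
$$

where $\tau\in[0,1)$. Their main result (Theorem 3.5 there) concerns the *band* pattern, in which one principal block is fixed. It says that a semismooth Newton method for the dual of (1) converges quadratically if $\tau<\lambda_{\min}(C)$. This continues the work of Higham (2002), Malick (2004), and Qi and Sun (2006) on the nearest correlation matrix problem.

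The closest later result is due to Qi (2009). He proved that a graph is chordal if and only if constraint nondegeneracy holds at every positive semidefinite completion of every partial positive definite matrix on that graph. Sekiguchi and Tanigawa (2026) give a recent algebraic treatment. It follows that the quadratic convergence extends to chordal patterns with positive definite fixed blocks.

A separate line of work deals with singular data. Drusvyatskiy, Pataki, and Wolkowicz (2015) showed that, on a chordal pattern, the kernels of the fixed blocks determine the minimal face of the feasible set; see also Tanigawa (2017). Im, Jung, Torregrosa-Belén, and Wolkowicz (2024) combined facial reduction with a semismooth Newton method and related singular Jacobians to degeneracy. Polynomial iteration bounds are available for path-following methods, including the smoothing Newton method of Dai, Diao, Liu, and Zhang (2026), but those are different algorithms.

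Three issues remain for the method of Qi and Sun. The first is conditioning. Nondegeneracy makes the Newton matrices invertible at the solution, but it does not bound their inverses or the number of iterations. The second is singular data, which arise whenever a fixed block is estimated from fewer observations than it has assets. Facial reduction restores strict feasibility, but strict feasibility does not imply nondegeneracy. The third is whether chordality matters for the algorithm itself or only for its analysis.

The purpose of this paper is to settle these issues. Let $\lambda$ be the smallest nonzero eigenvalue of the maximal fixed blocks of $C-\tau I$, capped at $1$, and let $D=n+\|\widehat C-\tau I\|$.

- For every chordal pattern and all feasible data, the method started at zero reaches accuracy $\varepsilon$ in $O(\sigma^{-2}\log\frac1{\sigma\varepsilon})$ iterations, where $\sigma=\lambda^3/(384n^3D^2)$. It converges quadratically in an explicit ball (Theorem 3.7). If some block is singular, the method is applied after the reduction of Section 2.2.
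- The Hessian bound behind this result (Proposition 3.4) is attained up to an absolute constant (Proposition 4.1).
- For every non-chordal pattern, there are a positive definite $C$, a target, and starting points arbitrarily close to a dual solution for which the error after $k$ iterations is at least a constant times $4^{-k}$ (Theorem 4.2).

The main new tool is Proposition 3.3, a quantitative form of nondegeneracy. An induction over the cliques would lose a factor at each clique and give an exponentially small bound. We avoid this loss by giving the multiplier matrix an imaginary shift and then performing Gaussian elimination, in which all terms obey the same estimate.

Section 2 formulates the problem. Section 3 analyzes the Newton method, and Section 4 shows the limits of the analysis. Section 5 concludes. The longer proofs are in Appendices A, B, and C.

**Notation.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the sum of the singular values. The projection of $Z$ onto the positive semidefinite cone is $\Pi(Z)=Z_+$, and we put $Z_-=Z_+-Z$ and $|Z|=Z_++Z_-$. The coordinate vectors are $e_j$, the vector of ones is $\mathbf 1$, and $u^{\mathsf H}$ is the conjugate transpose of $u$.

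## 2 The Convex Optimization Formulation

### 2.1 The Pattern of Fixed Correlations

We regard $\mathcal B\subseteq\{(i,j):i<j\}$ as the edge set of a graph on $\{1,\dots,n\}$. A *clique* is a set of pairwise adjacent vertices, so cliques index the principal submatrices that are completely fixed. The pattern is *chordal* if every cycle of length at least four has a chord. The band, local, and rectangular patterns of Qi and Sun (2010) are all chordal.

We use two classical facts about a chordal graph.

- (F1) The vertices can be numbered so that each set $K_j=\{j\}\cup\{k>j: k\text{ is adjacent to }j\}$ is a clique (see Rose 1970).
- (F2) If all clique submatrices of a symmetric matrix are positive semidefinite, then some positive semidefinite matrix agrees with it on the diagonal and on $\mathcal B$ (Grone, Johnson, Sá, and Wolkowicz 1984).

We assume only that (1) is feasible. Since just the fixed entries of $C$ matter, we may take $C$ itself to be feasible, so that $C_\tau:=C-\tau I\succeq0$. We also let $\widehat C$ agree with $C$ on the diagonal and on $\mathcal B$, since changing those entries only adds a constant to the objective. Define

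$$
\lambda:=\min\big(\{1\}\cup\{\text{nonzero eigenvalues of }(C_\tau)_{KK}: K\text{ a maximal clique}\}\big),\qquad D:=n+\|\widehat C-\tau I\|.
$$

### 2.2 Incorporating Singular Fixed Blocks

We use the reduction by cliques studied by Drusvyatskiy, Pataki, and Wolkowicz (2015). Let $\mathcal N$ be the span of the vectors in $\ker C_\tau$ that are supported on a clique. Equivalently, $\mathcal N$ is spanned by the kernels of the fixed blocks. Let the columns of $P\in\mathbb R^{n\times p}$ be an orthonormal basis of $\mathcal N^\perp$.

If $X$ is feasible, then $X-\tau I$ vanishes on $\mathcal N$, so $X=\tau I+PRP^T$ with $R\succeq0$. Put

$$
\mathcal L:=\{P^THP: H\in\mathcal S^n,\ H_{ij}=0\text{ for all }i<j\text{ with }(i,j)\notin\mathcal B\}.
$$

Note that $I\in\mathcal L$. Choose any linear map $\mathcal A:\mathcal S^p\to\mathbb R^q$ with

$$
\operatorname{range}\mathcal A^*=\mathcal L,\qquad \tfrac12I\preceq\mathcal A\mathcal A^*\preceq I, \tag{2}
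$$

for example by taking an orthonormal basis of $\mathcal L$. Let $G:=P^T(\widehat C-\tau I)P$ and $b:=\mathcal A(P^TC_\tau P)$. Then (1) is equivalent to

$$
\min\ \tfrac12\|R-G\|^2\quad\text{s.t.}\quad\mathcal A(R)=b,\quad R\succeq0. \tag{3}
$$

If all fixed blocks of $C_\tau$ are positive definite, we take $P=I$ and let $\mathcal A$ list the diagonal entries and those in $\mathcal B$. This map satisfies (2), and (3) is then exactly the problem treated by Qi and Sun.

A *clique vector* is a vector $w=P^Tx$, where $x\in\mathbb C^n$ is supported on a clique. The real and imaginary parts of a clique vector are clique vectors, and $ww^T\in\mathcal L$ when $w$ is real.

**Lemma 2.1** *Every feasible point $R$ of (3) satisfies $\operatorname{tr}R\le n$ and $w^TRw\ge\lambda\|w\|^2$ for all real clique vectors $w$. If $\mathcal B$ is chordal, there is a feasible point $R_0\succeq\lambda I$.*

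**Proof.** We have $\operatorname{tr}R=(1-\tau)n$. Let $w=P^Tx$, with $x$ real and supported on a maximal clique $K$. Since $P^T$ annihilates $\ker(C_\tau)_{KK}$, we may take $x$ orthogonal to this kernel. Then
$$w^TRw=x^TC_\tau x\ge\lambda\|x\|^2\ge\lambda\|w\|^2.$$
In particular, all clique submatrices of $C_\tau-\lambda PP^T$ are positive semidefinite. In the chordal case, let $Y\succeq0$ be the matrix given by (F2). Then $\tau I+Y+\lambda PP^T$ is feasible for (1), and we take $R_0=P^TYP+\lambda I$. □

## 3 The Lagrangian Dual Newton Method

### 3.1 General Discussions

Write $Z(y):=G+\mathcal A^*y$ and $X(y):=\tau I+PZ(y)_+P^T$. The dual of (3) is the unconstrained minimization of

$$
\theta(y):=\tfrac12\|Z(y)_+\|^2-b^Ty,\qquad\text{with}\qquad\nabla\theta(y)=\mathcal A(Z(y)_+)-b.
$$

The function $\theta$ is convex. By (2), both $\nabla\theta$ and $X(\cdot)$ are Lipschitz continuous with modulus $1$. If $y^*$ minimizes $\theta$, then $Z(y^*)_+$ is feasible and minimizes the Lagrangian of (3). Hence $X(y^*)=X^*$, and

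$$
\|X(y)-X^*\|\le\|y-y^*\|. \tag{4}
$$

Let $\widehat\partial^2\theta(y):=\mathcal A\,\partial\Pi(Z(y))\,\mathcal A^*$, where $\partial\Pi$ is Clarke's generalized Jacobian. The mean value theorem (Clarke 1983, Proposition 2.6.5), applied to $\Pi$, gives

$$
\nabla\theta(y')-\nabla\theta(y)=\overline V(y'-y)\quad\text{for some }\ \overline V\in\operatorname{conv}\bigcup_{z\in[y,y']}\widehat\partial^2\theta(z). \tag{5}
$$

By (5) and upper semicontinuity, the derivative of $t\mapsto\nabla\theta(y+te)$ belongs to $\widehat\partial^2\theta(y+te)e$ wherever it exists.

The following is Algorithm 3.1 of Qi and Sun (2010). We take the Armijo constant $\mu$ below $1/2$, as is needed for unit steps to be accepted. Arithmetic is exact, and the sequence stays constant if a zero gradient is reached.

**Algorithm 3.1** (Newton's Method)

**Step 0.** Choose $y^0\in\mathbb R^q$, $\eta,\rho\in(0,1)$, $\mu\in(0,1/2)$, and $\omega\ge1$. Put $k=0$.

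**Step 1.** Let $g^k=\nabla\theta(y^k)$ and $\eta_k=\min\{\eta,\|g^k\|\}$, and pick $V_k\in\widehat\partial^2\theta(y^k)$. Run the conjugate gradient method on $V_kd=-g^k$ to obtain $d^k$ with
$$\|g^k+V_kd^k\|\le\eta_k\|g^k\|.\tag{6}$$
Keep this direction if
$$-(g^k)^Td^k\ge\eta_k\|d^k\|^2.\tag{7}$$
If (6) cannot be met or (7) fails, use $d^k=-B_k^{-1}g^k$ for any symmetric $B_k$ with $\omega^{-1}I\preceq B_k\preceq\omega I$.

**Step 2.** Put $y^{k+1}=y^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$\theta(y^k+\alpha d^k)-\theta(y^k)\le\mu\alpha(g^k)^Td^k.$$

**Step 3.** Increase $k$ by one and return to Step 1.

The next lemma collects what we need about $\Pi$. Part (i) is standard. Part (iii) is the strong semismoothness theorem of Sun and Sun (2002), with an explicit constant.

**Lemma 3.2** *Let $Z\in\mathcal S^p$ have eigenvalues $z_i$, and let $W\in\partial\Pi(Z)$.*

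*(i) $W$ is self-adjoint and $0\preceq W\preceq I$. In an eigenbasis of $Z$,*
$$W(H)_{ij}=\frac{(z_i)_++(z_j)_+}{|z_i|+|z_j|}\,H_{ij}\qquad\text{whenever }(z_i,z_j)\ne(0,0).$$

*(ii) $\|Z\|_2\,\langle H,W(H)\rangle\ge\operatorname{tr}(HZ_+H)$ for all $H\in\mathcal S^p$.*

*(iii) Suppose that all nonzero eigenvalues of $Z^*\in\mathcal S^p$ have modulus at least $\gamma>0$, and that $\|Z-Z^*\|<\gamma/2$. Then*
$$\|Z_+-Z^*_+-W(Z-Z^*)\|\le\frac6\gamma\|Z-Z^*\|^2.$$

**Proof.** See Appendix A. □

In particular, $0\preceq V\preceq I$ for every $y$ and every $V\in\widehat\partial^2\theta(y)$.

### 3.2 Chordal Correlation Stress Testing

Constraint nondegeneracy at $R$ means that $RH\ne0$ for every nonzero $H\in\mathcal L$. The following inequality measures by how much.

**Proposition 3.3** *Let $\mathcal B$ be chordal and $\ell>0$. Suppose that $R\succeq0$ satisfies $w^TRw\ge\ell\|w\|^2$ for all real clique vectors $w$. Then every $H\in\mathcal L$ satisfies*
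$$\|H\|_*\le\frac{4p}{\ell}\,\|R\|_2^{1/2}\,\|R^{1/2}H\|_2.$$
*In particular, $\operatorname{tr}(HRH)\ge\ell^2\|H\|^2/(16p^2\|R\|_2)$.*

**Proof.** See Appendix B. □

This controls the generalized Hessians on the whole region
$$\mathcal U:=\{y\in\mathbb R^q:\|\nabla\theta(y)\|\le\lambda/3\}.$$

**Proposition 3.4** *Let $\mathcal B$ be chordal. For all $y\in\mathcal U$ and $V\in\widehat\partial^2\theta(y)$,*
$$V\succeq\frac{\lambda^2}{192\,n^3\,\|Z(y)\|_2}\,I\qquad\text{and}\qquad\|Z(y)\|_2\le\frac{2D^2}{\lambda}.\tag{8}$$

**Proof.** Let $R=Z(y)_+$ and $S=Z(y)_-$, and take $R_0$ from Lemma 2.1. For $H=\mathcal A^*h\in\mathcal L$, condition (2) gives $\|h\|\le\sqrt2\|H\|$. Therefore
$$|\langle H,R-R_0\rangle|=|h^T\nabla\theta(y)|\le\tfrac\lambda2\|H\|.\tag{9}$$
Taking $H=ww^T$ shows that Proposition 3.3 applies to $R$ with $\ell=\lambda/2$. Taking $H=I$ gives $\operatorname{tr}R\le3n/2$. Thus, for every $H=\mathcal A^*h$,
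$$\operatorname{tr}(HRH)\ge\frac{\lambda^2\|H\|^2}{96n^3}\ge\frac{\lambda^2\|h\|^2}{192n^3}.$$
Lemma 3.2(ii) now gives the first inequality in (8).

For the second, note that $S=R-G-\mathcal A^*y$ and $\langle S,R\rangle=0$. Also $\|R_0-G\|\le D$ and $\|R-G\|\le3D/2$. Using (9),
$$
\begin{aligned}
\lambda\operatorname{tr}S\le\langle S,R_0-R\rangle
&\le\langle R-G,R_0-R\rangle+\tfrac\lambda2\|\mathcal A^*y\|\\
&\le\tfrac14\|R_0-G\|^2+\tfrac\lambda2\big(\|R-G\|+\operatorname{tr}S\big).
\end{aligned}
$$
Hence $\operatorname{tr}S\le D^2/(2\lambda)+3D/2\le2D^2/\lambda$. The same bound holds for $\operatorname{tr}R$, and therefore for $\|Z(y)\|_2$. □

### 3.3 Band Correlation Stress Testing

In the band pattern the maximal cliques are disjoint. For all such patterns the factors of $n$ can be removed. Let $\Gamma:=\max\{1,\|\widehat C-\tau I\|_2\}$.

**Proposition 3.5** *If the maximal cliques are pairwise disjoint, then $V\succeq\frac1{24}(\lambda/\Gamma)^{3/2}I$ for all $y\in\mathcal U$ and $V\in\widehat\partial^2\theta(y)$.*

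**Proof.** After an orthogonal change of basis in $\mathbb R^p$, the matrix $P$ is block diagonal and $\mathcal L$ consists of all symmetric block diagonal matrices. Let $\mathcal P$ be the orthogonal projection onto $\mathcal L$. It preserves the semidefinite order.

Put $R=Z(y)_+$ and $Y=\mathcal A^*y$. We have $\mathcal P(G)=\mathcal P(R_0)\succeq\lambda I$. So (9) gives $\|\mathcal P(R-G)\|\le\lambda/2$ and $\mathcal P(R)\succeq\frac\lambda2I$. Consequently,
$$Y=\mathcal P(Z(y)-G)\preceq\mathcal P(R-G)\preceq\tfrac12I,$$
and $\|R\|_2\le3\Gamma/2$.

Since $Z(y)R^{1/2}=R^{3/2}$, we have $YR^{1/2}=(R-G)R^{1/2}$. Hence
$$\tfrac\lambda2Y^2\preceq Y\mathcal P(R)Y=\mathcal P(YRY)\preceq\big(\tfrac52\Gamma\big)^2\big(\tfrac32\Gamma\big)I.$$
It follows that $\|Z(y)\|_2\le\Gamma+\|Y\|_2\le6\Gamma^{3/2}\lambda^{-1/2}$.

Finally, for $H=\mathcal A^*h$ we have $\operatorname{tr}(HRH)=\operatorname{tr}(H\mathcal P(R)H)\ge\frac\lambda4\|h\|^2$. Lemma 3.2(ii) completes the proof. □

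### 3.4 Global and Quadratic Convergence

For a chordal pattern, put
$$\sigma:=\frac{\lambda^3}{384\,n^3D^2}.$$
If the maximal cliques are disjoint, one may instead take $\sigma:=\frac1{24}(\lambda/\Gamma)^{3/2}$. With either choice, $\sigma\le\lambda\le1$, and $V\succeq\sigma I$ for every generalized Hessian on $\mathcal U$.

**Lemma 3.6** *Let $\mathcal B$ be chordal. Then $\theta$ has a unique minimizer $y^*$. The function $\psi(y):=\theta(y)-\theta(y^*)$ satisfies $\psi(y)\le\frac12(D+\|y\|)^2$ for all $y$. Moreover,*
$$\|y-y^*\|\le\frac{\|\nabla\theta(y)\|}\sigma\quad\text{and}\quad\psi(y)\le\frac{\|\nabla\theta(y)\|^2}\sigma\qquad\text{for all }y\in\mathcal U.\tag{10}$$

**Proof.** Write $Z=Z(y)$. Since $b^Ty=\langle R_0,Z-G\rangle$, the function $\theta$ differs by a constant from
$$\tfrac12\|Z_+-R_0\|^2+\langle R_0,Z_-\rangle=\tfrac12\|Z-R_0\|^2-\tfrac12\|Z_-\|^2.$$
The left side is nonnegative and coercive, and the right side is at most $\frac12(D+\|y\|)^2$. This proves existence and the first bound. The segment between two minimizers lies in $\mathcal U$, so (5) gives uniqueness.

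Let $y\in\mathcal U$ and $g=\nabla\theta(y)$. For $t\in[0,1]$, (5) gives $\nabla\theta(y-tg)=(I-t\overline V_t)g$ with $0\preceq\overline V_t\preceq I$. So the segment $[y,y-g]$ lies in $\mathcal U$. Therefore $\overline V_1\succeq\sigma I$, and
$$\|\nabla\theta(y-g)\|\le(1-\sigma)\|g\|.$$
Repeating this step produces a path of length at most $\|g\|/\sigma$ that converges to a zero of $\nabla\theta$, that is, to $y^*$. This proves the first inequality in (10). The second follows from convexity, since $\psi(y)\le g^T(y-y^*)$. □

We can now state the main result.

**Theorem 3.7** *Let $\mathcal B$ be chordal and let (1) be feasible. Let $\{y^k\}$ be generated by Algorithm 3.1 for the dual of (3), from any starting point.*

*(a) There is a constant $c$, depending only on $\eta,\rho,\mu,\omega$, with the following property. For every $\varepsilon\in(0,1/3]$, we have $\|X(y^k)-X^*\|\le\|y^k-y^*\|\le\varepsilon$ whenever*
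$$k\ge k(\varepsilon):=\left\lceil c\left(\frac{(D+\|y^0\|)^2}{\sigma\lambda^2}+\frac1{\sigma^2}\log\frac1{\sigma\varepsilon}\right)\right\rceil.$$

*(b) Let $\gamma\in(0,1]$ be a lower bound on the moduli of the nonzero eigenvalues of $Z(y^*)$, and let $\delta:=(\frac12-\mu)\sigma^2\gamma/7$. If $\|y^k-y^*\|\le\delta$, then the Newton direction is accepted with unit step, and*
$$\|y^{k+1}-y^*\|\le\frac7{\sigma\gamma}\|y^k-y^*\|^2.$$

*In particular, $\{y^k\}$ converges quadratically, and it reaches accuracy $\varepsilon$ within $\min\{k(\varepsilon),\ k(\delta)+\lceil\log_2\log_2(1/\varepsilon)\rceil\}$ iterations.*

**Proof.** We drop the index $k$ from $y,g,d,V$ and assume $g\ne0$. Put $\xi=-g^Td$ and $r=g+Vd$.

(a) We first show that
$$\xi\ge c_1\|g\|^2\quad\text{and}\quad\xi\ge c_1\sigma\|d\|^2\tag{11}$$
for some $c_1\in(0,1]$ depending only on $\eta$ and $\omega$. If $d=-B_k^{-1}g$, this follows from $\xi=g^TB_k^{-1}g=d^TB_kd$.

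Otherwise (6) and (7) hold. Then $(1-\eta)\|g\|\le\|Vd\|\le\|d\|$, and so
$$(1-\eta)^2\|g\|^2\le\|Vd\|^2\le d^TVd=\xi+r^Td\le\xi+\frac{\eta_k\|d\|^2}{1-\eta}\le\frac{2\xi}{1-\eta}.$$
This gives the first inequality in (11). If $y\in\mathcal U$, it also gives the second, because $d^TVd\ge\sigma\|d\|^2$. If $y\notin\mathcal U$, then $\eta_k\ge\min\{\eta,\lambda/3\}\ge\eta\sigma/3$, and the second inequality follows from (7).

Since $\theta(y+\alpha d)-\theta(y)\le-\alpha\xi+\frac12\alpha^2\|d\|^2$, every $\alpha\le c_1\sigma$ passes the test in Step 2. Thus $\alpha_k\ge\rho c_1\sigma$. With $c_2=\mu\rho c_1^2$, we obtain
$$\psi(y^{k+1})\le\psi(y^k)-c_2\sigma\|g^k\|^2.\tag{12}$$

By (12) and Lemma 3.6, at most $9(D+\|y^0\|)^2/(2c_2\sigma\lambda^2)$ iterates lie outside $\mathcal U$. At an iterate in $\mathcal U$, (10) and (12) give
$$\psi(y^k)\le1/\sigma\quad\text{and}\quad\psi(y^{k+1})\le(1-c_2\sigma^2)\psi(y^k).$$
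The values $\psi(y^k)$ never increase. Hence $\psi\le\sigma^2\varepsilon^2/2$ once $\lceil c_2^{-1}\sigma^{-2}\log(2\sigma^{-3}\varepsilon^{-2})\rceil$ steps have been taken from points of $\mathcal U$.

From then on, $\|g\|\le\sqrt{2\psi(y)}\le\sigma\varepsilon\le\lambda/3$. So (10) gives $\|y-y^*\|\le\varepsilon$. Together with (4), this proves (a).

(b) Put $e=y-y^*$ and $\Lambda=7/(\sigma\gamma)$. We have $\|g\|\le\|e\|\le\sigma\gamma/14$, so the segment $[y^*,y]$ lies in $\mathcal U$. Therefore $V\succeq\sigma I$ and $g^Te\ge\sigma\|e\|^2$.

Since $V$ is positive definite, the conjugate gradient method attains (6). Then $\|r\|\le\|g\|^2$ and $\|d\|\ge\|g\|/2$, so
$$\xi=d^TVd-r^Td\ge(\sigma-2\|g\|)\|d\|^2\ge\|g\|\,\|d\|^2.$$
Thus (7) holds. Lemma 3.2(iii) gives $\|g-Ve\|\le6\|e\|^2/\gamma$. Since $V(e+d)=(Ve-g)+r$, we get
$$\|e+d\|\le\Lambda\|e\|^2.\tag{13}$$

It remains to show that the unit step is accepted. Let $\varphi(t)=\psi(y^*+te)$. Its derivative is Lipschitz continuous, and Lemma 3.2(iii) gives
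$$|\varphi'(t)-t\varphi''(t)|\le6t^2\|e\|^3/\gamma\quad\text{for almost every }t\in[0,1].$$
Integrating yields $|2\psi(y)-g^Te|\le2\|e\|^3/\gamma$. We also have $\psi(y+d)\le\frac12\|e+d\|^2$ and $\Lambda\|e\|\le(\frac12-\mu)\sigma\le\frac12$. Using (13),
$$
\begin{aligned}
\psi(y+d)-\psi(y)-\mu g^Td
&\le-(\tfrac12-\mu)g^Te+\tfrac12\Lambda^2\|e\|^4+\gamma^{-1}\|e\|^3+\tfrac12\Lambda\|e\|^3\\
&\le\big(-(\tfrac12-\mu)\sigma+\Lambda\|e\|\big)\|e\|^2\le0.
\end{aligned}
$$
So $\alpha_k=1$, and (13) proves (b). After $j$ further iterations the error is at most $2^{-2^j}$, which gives the last assertion. □

We add three remarks.

(R1) For $y^0=0$ and any chordal pattern, part (a) gives $O\big(n^6D^4\lambda^{-6}\log\frac{nD}{\lambda\varepsilon}\big)$ iterations. For the band pattern, the coefficient of $\log(1/\varepsilon)$ is $O((\Gamma/\lambda)^3)$, whatever the sizes of the portfolio and of the fixed block.

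(R2) Strict complementarity is not assumed, since $Z(y^*)$ may be singular. The gap $\gamma$ does not enter (a), and it enters $k(\delta)$ only through its logarithm.

(R3) The usual stopping test now has a computable guarantee. By (4) and (10), if $\|\nabla\theta(y)\|\le\lambda/3$, then $\|X(y)-X^*\|\le\|\nabla\theta(y)\|/\sigma$.

## 4 Sharpness and the Need for Chordality

In this section $\tau=0$ and all fixed blocks are positive definite, so $P=I$ and $\mathcal A$ is the map of Qi and Sun. Both constructions specify a matrix $Z^*$ such that $Z^*_+$ is feasible. The target $\widehat C$ is defined to equal $C$ in the fixed positions and $Z^*$ elsewhere. Then $Z^*=Z(y^*)$ for some $y^*$, and $\nabla\theta(y^*)=0$.

### 4.1 The Chordal Case

The first bound in (8) has the right dependence on all three of its parameters.

**Proposition 4.1** *Let $n=m+2$, where $m$ is a positive multiple of $8$. Let $0<s\le1/\sqrt2$ and $\zeta\ge n$. There is a strictly feasible problem with a chordal pattern for which $s^2/4\le\lambda\le2s^2$, $\|Z(y^*)\|_2=\zeta$, and*
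$$\lambda_{\min}\big(\nabla^2\theta(y^*)\big)\le\frac{2000\,\lambda^2}{n^3\,\zeta}.$$

**Proof.** Take the chordal graph whose maximal cliques are $\{j,j+1,m+1,m+2\}$ for $1\le j<m$. Let $a_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$. Let $U\in\mathbb R^{n\times4}$ have the rows $(a_j,1,0)/\sqrt2$ for $j\le m$, followed by the two rows $(0,0,\pm s,\sqrt{1-s^2})$. Fix the correlations at their values in $X^*=UU^T$.

Every maximal fixed block has the quadratic form
$$f(x)=\tfrac12(x_1^2+x_2^2)+\Big(\frac{x_1+x_2}{\sqrt2}+s(x_3-x_4)\Big)^2+(1-s^2)(x_3+x_4)^2.$$
We have $x_1^2+x_2^2\le2f$, $(x_3+x_4)^2\le2f$, and $s^2(x_3-x_4)^2\le4f$. Hence $\|x\|^2\le4f/s^2$, so $\lambda\ge s^2/4$. The vector $(0,0,1,-1)$ gives $\lambda\le2s^2$. Strict feasibility follows from Lemma 2.1.

Let $A\in\mathbb R^{m\times2}$ have the rows $a_j$. Let $T\in\mathcal S^m$ be tridiagonal, with zero diagonal and $T_{j,j+1}=\min\{j,m-j\}$. Since $a_{j-1}=-a_{j+1}$, row $j$ of $TA$ is $a_{j+1}$ for $j\le m/2$ and $-a_{j+1}$ for $j>m/2$. By periodicity,
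$$\|TA\|^2=m,\qquad\mathbf 1^TTA=0,\qquad A^TTA=0.$$
Also $\mathbf 1^TT\mathbf 1=m^2/2$.

Let $F\in\mathbb R^{n\times m}$ have the columns $e_j-(e_{m+1}-e_{m+2})/(2\sqrt2s)$, and put $H=FTF^T\in\mathcal L$. Since $F^TU=(A,0,0)/\sqrt2$, we obtain
$$U^THU=0,\qquad\operatorname{tr}(HX^*H)=\|HU\|^2=m/2.$$
The four entries in the last $2\times2$ block of $H$ have modulus $m^2/(16s^2)$. So $\|H\|^2\ge m^4/(64s^4)$.

Take $Z^*=X^*-\zeta P_0$, where $P_0$ is the orthogonal projector onto $\ker X^*$. This matrix is nonsingular, so $\theta$ is twice differentiable at $y^*$. Write $H=\mathcal A^*h$. Lemma 3.2(i) and $U^THU=0$ give
$$h^T\nabla^2\theta(y^*)h\le\frac2\zeta\operatorname{tr}(HX^*H)=\frac m\zeta.$$
As $\|h\|\ge\|H\|$, the smallest eigenvalue is at most $64s^4/(m^3\zeta)$. It remains to use $s^2\le4\lambda$ and $m\ge4n/5$. □

### 4.2 The Non-Chordal Case

A singular generalized Hessian does not by itself rule out fast convergence. The next theorem shows that fast convergence does fail.

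**Theorem 4.2** *Suppose that $\mathcal B$ is not chordal, and let $\tau=0$. There are a positive definite correlation matrix $C$, a target $\widehat C$, and starting points arbitrarily close to a minimizer of $\theta$ with the following property. For each of these starting points there is $c>0$ such that every run of Algorithm 3.1 satisfies*
$$\operatorname{dist}(y^k,\operatorname{argmin}\theta)\ge\|X(y^k)-X^*\|\ge c\,4^{-k}\qquad\text{for all }k.$$

**Proof.** See Appendix C. □

By Theorems 3.7 and 4.2, Algorithm 3.1 converges quadratically for all strictly feasible data and all starting points if and only if the pattern is chordal.

## 5 Conclusion

On chordal patterns, the dual Newton method for correlation stress testing has polynomially bounded conditioning, a global iteration bound, and an explicit region of quadratic convergence. After reduction by the kernels of the fixed blocks, feasibility is the only assumption on the data. On every other pattern, the quadratic rate can fail even for strictly feasible data.

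The Hessian bound is sharp, but we do not claim that the iteration bound is. It is polynomial in $D$ and $1/\lambda$ rather than in their logarithms, so it is not a bound in the bit length of the data. No numerical experiments are reported here.

## Appendix A: Proof of Lemma 3.2

Write $\{A,B\}=AB+BA$.

(i) The map $\Pi$ is the gradient of a convex function and is Lipschitz continuous with modulus $1$. Where it is differentiable, its derivative $W$ is therefore self-adjoint with $0\preceq W\preceq I$. Differentiating $(2Z_+-Z)^2=Z^2$ at such a point gives
$$\{|Z|,W(H)\}=\{Z_+,H\}.\tag{14}$$
These properties pass to limits and convex combinations, so they hold for all $W\in\partial\Pi(Z)$. Written in an eigenbasis of $Z$, identity (14) is the stated formula.

We keep this basis for the rest of the proof. The formula shows that $W$ preserves the space of matrices supported on the block where $z_i=z_j=0$. Being self-adjoint, it also preserves the orthogonal complement, on which it acts entrywise.

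(ii) The zero block contributes a nonnegative amount to $\langle H,W(H)\rangle$. For the other entries, use $|z_i|+|z_j|\le2\|Z\|_2$ and
$$\sum_{i,j}\big((z_i)_++(z_j)_+\big)H_{ij}^2=2\operatorname{tr}(HZ_+H).$$

(iii) Put $E=Z-Z^*$, $E_1=Z_+-Z^*_+$, $E_2=Z_--Z^*_-$, and $\Delta=E_1-W(E)$. Then $E=E_1-E_2$ and $\langle E_1,E_2\rangle\le0$. From (14) and $Z_+Z_-=Z^*_+Z^*_-=0$, we get
$$\{|Z|,\Delta\}=\{Z_-,E_1\}+\{Z_+,E_2\}=\{E_1,E_2\}.$$
The right side has norm at most $\|E_1\|^2+\|E_2\|^2\le\|E\|^2$. Let $\beta=\{i:|z_i|<\gamma/2\}$. The part of $\Delta$ outside the $\beta\times\beta$ block thus has norm at most $2\|E\|^2/\gamma$.

Since $W(Z)=Z_+$, we also have $\Delta=-(I-W)(Z^*_+)-W(Z^*_-)$. The map $W$ commutes with restriction to the $\beta\times\beta$ block, and $|Z^*|\preceq(Z^*)^2/\gamma$. Hence
$$
\|\Delta_{\beta\beta}\|\le\|(Z^*_+)_{\beta\beta}\|+\|(Z^*_-)_{\beta\beta}\|\le\operatorname{tr}\big(|Z^*|_{\beta\beta}\big)\le\frac1\gamma\sum_{i\in\beta}\|Z^*e_i\|^2\le\frac{(\|Z_{\beta\beta}\|+\|E\|)^2}\gamma.
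$$
Match the eigenvalues of $Z$ and $Z^*$ in order. By Weyl's inequality, each $z_i$ with $i\in\beta$ is matched with a zero eigenvalue of $Z^*$. The Hoffman–Wielandt inequality then gives $\|Z_{\beta\beta}\|\le\|E\|$. So $\|\Delta_{\beta\beta}\|\le4\|E\|^2/\gamma$, and (iii) follows. □

## Appendix B: Proof of Proposition 3.3

The proof rests on a factorization with two classical ingredients. One is elimination without fill-in on a chordal graph (Rose 1970). The other is that definiteness conditions on complex symmetric matrices allow elimination without pivoting (compare Serbin 1980 and Higham 1998). We need a version that also holds after the reduction of Section 2.2.

**Lemma B.1** *Let $\mathcal B$ be chordal, $H\in\mathcal L$, $\epsilon>0$, and $M=H+\mathrm i\epsilon I$. There are $p$ nonzero vectors $u_j\in\mathbb C^p$ such that each $w_j=Mu_j$ is a clique vector and*
$$M=\sum_j\frac{w_jw_j^T}{d_j},\qquad\text{where }d_j=u_j^{\mathsf H}Mu_j.$$

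**Proof.** Number the vertices as in (F1). Let $v_j=P^Te_j$ and $\mathcal F_j=\operatorname{span}\{v_j,\dots,v_n\}$, with $\mathcal F_{n+1}=\{0\}$. We first show that
$$v_j\in\mathcal F_{j+1}\quad\Longrightarrow\quad v_j\in\operatorname{span}\{v_k:k\in K_j\setminus\{j\}\}.\tag{15}$$

Let $J$ be the set of indices $j$ for which some $z^j\in\ker C_\tau$ is supported on $K_j$ and has $z^j_j=1$. Suppose that $z\in\ker C_\tau$ is supported on a clique and has its first nonzero entry at $j$. Then $z$ is supported on $K_j$, so $j\in J$. The vector $z-z_jz^j$ lies in the kernel and is supported on the clique $K_j\setminus\{j\}$. Repeating this step shows that the vectors $z^j$, $j\in J$, span $\mathcal N$.

Hence the first nonzero entry of any nonzero vector in $\mathcal N=\ker P^T$ has its index in $J$. If $v_j\in\mathcal F_{j+1}$, then $\ker P^T$ contains a vector whose first nonzero entry is at $j$. So $j\in J$, and $P^Tz^j=0$ gives (15).

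Call $j$ a *pivot* if $v_j\notin\mathcal F_{j+1}$. There are exactly $p$ pivots. Let $\mathcal L_j$ be the complex span of the matrices $v_kv_l^T+v_lv_k^T$, where $k,l\ge j$ are equal or adjacent. Then $M\in\mathcal L_1$ and $\mathcal L_{n+1}=\{0\}$. We construct the vectors $u_k$, one for each pivot, so that
$$M_j:=M-\sum_{\text{pivots }k<j}\frac{w_kw_k^T}{d_k}\in\mathcal L_j\qquad(j=1,\dots,n+1).$$

If $j$ is not a pivot, then $\mathcal L_j=\mathcal L_{j+1}$, by (15) and because $K_j$ is a clique. In this case there is nothing to do.

If $j$ is a pivot, choose a real vector $f_j\perp\mathcal F_{j+1}$ with $f_j^Tv_j=1$. Write
$$M_j=d_jv_jv_j^T+v_jx^T+xv_j^T+M',$$
where $d_j\in\mathbb C$, $M'\in\mathcal L_{j+1}$, and $x$ is in the complex span of $\{v_k:k\in K_j\setminus\{j\}\}$. Define
$$w_j:=M_jf_j=d_jv_j+x,\qquad u_j:=f_j-\sum_{\text{pivots }k<j}\frac{w_k^Tf_j}{d_k}\,u_k.$$
Then $w_j$ is a clique vector, and $Mu_j=M_jf_j=w_j$.

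By induction, $u_j-f_j$ is a complex combination of the real vectors $f_k$ with $k<j$. All of these are orthogonal to $\mathcal F_j$. Therefore $u_j^{\mathsf H}v_j=1$, and
$$u_j^{\mathsf H}Mu_j=u_j^{\mathsf H}w_j=f_j^Tw_j=d_j.$$
In particular, $u_j\ne0$ and $\operatorname{Im}d_j=\epsilon\|u_j\|^2>0$. Finally, $M_{j+1}=M'-xx^T/d_j$ belongs to $\mathcal L_{j+1}$, because $K_j\setminus\{j\}$ is a clique. □

**Proof of Proposition 3.3.** Put $a=\|R^{1/2}H\|_2$ and apply Lemma B.1. The hypothesis on $R$, used for the real and imaginary parts of $w_j$, gives
$$\ell\|w_j\|^2\le\|R^{1/2}w_j\|^2=\|R^{1/2}(H+\mathrm i\epsilon I)u_j\|^2\le\big(a+\epsilon\|R\|_2^{1/2}\big)^2\|u_j\|^2.$$
We also have $|d_j|\ge\operatorname{Im}d_j=\epsilon\|u_j\|^2$. The norms $\|u_j\|$ therefore cancel. Since $H=(M+M^{\mathsf H})/2$,
$$\|H\|_*\le\|M\|_*\le\sum_j\frac{\|w_j\|^2}{|d_j|}\le\frac{p\,\big(a+\epsilon\|R\|_2^{1/2}\big)^2}{\ell\,\epsilon}.$$
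The infimum of the right side over $\epsilon>0$ is $4pa\|R\|_2^{1/2}/\ell$. The last assertion of the proposition follows from $\|H\|\le\|H\|_*$ and $a^2\le\operatorname{tr}(HRH)$. □

## Appendix C: Proof of Theorem 4.2

We trap the iterates in a region where no step can reduce a certain coordinate by more than half. Invariant regions are a familiar device for Newton's method at singular roots (Decker and Kelley 1980). Here the argument must also cover the inexact solve, the test (7), and the line search.

**(i) The data.** Let $1,\dots,m$ be a chordless cycle with $m\ge4$. Put $\phi=2\pi/m$ and $\kappa=\cos\phi\in[0,1)$. Define
$$X^*=\big[\cos((i-j)\phi)\big]_{i,j\le m}\oplus I_{n-m},\qquad C=\big((1-\kappa)I_m+\kappa\mathbf 1\mathbf 1^T\big)\oplus I_{n-m}.$$
Then $C\succ0$ and $X^*\succeq0$, and the two matrices agree on the diagonal and on $\mathcal B$.

Suppose that $H\in\mathcal L$ and $HX^*=0$. Then $H$ is supported on the cycle. Its row $j$ is a linear relation among the planar unit vectors with angles $(j-1)\phi$, $j\phi$, $(j+1)\phi$, so it is a multiple of $(1,-2\kappa,1)$. By symmetry, the multiples are all equal. Thus
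$$\{H\in\mathcal L:HX^*=0\}=\mathbb RN_0,\tag{16}$$
where $N_0$ is the circulant matrix with these rows, padded with zeros.

The circulant has the eigenvalues $2\cos(l\phi)-2\kappa$. This is positive for $l=0$ and negative for $l=2$. Hence there is a unit vector $u\in\operatorname{range}N_0\subseteq\ker X^*$ with $u^TN_0u=0$, and it satisfies $N_0u\ne0$.

Let $P_0$ be the orthogonal projector onto $\ker X^*$. For a number $\zeta\in(0,1]$ chosen below, define $Z^*$, $N$, and $\nu$ by
$$Z^*=X^*-\zeta(P_0-uu^T),\qquad N=\frac{\sqrt\zeta\,N_0}{\|N_0u\|}=\mathcal A^*\nu.$$
Then $Z^*_+=X^*$, and zero is a simple eigenvalue of $Z^*$. Define $\widehat C$ and $y^*$ as at the start of Section 4.

**(ii) Local expansions.** Write $y=y^*+t\nu+w$ with $w\perp\nu$. Near $y^*$, let $s(y)$ be the eigenvalue of $Z(y)$ that is close to zero. Let $\theta_0(y)$ be half the sum of the squares of the $\operatorname{rank}X^*$ largest eigenvalues, minus $b^Ty$. Both functions are analytic, and
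$$\theta=\theta_0+\tfrac12\max\{s,0\}^2.$$
Since $NX^*=0$, we have $\nabla\theta_0(y^*+t\nu)=\mathcal A(X^*)-b=0$ for all small $t$.

At points where $Z(y)=Z^*-\epsilon I$ with $\epsilon>0$ small, $\theta$ and $\theta_0$ coincide locally. Letting $\epsilon\to0$ shows that $\nabla^2\theta_0(y^*)\in\widehat\partial^2\theta(y^*)$. Let $Q$ be the restriction of this Hessian to $\nu^\perp$. By Lemma 3.2(ii), (16), and $\|Z^*\|_2\le n$, we have $c_0I\preceq Q\preceq I$, with $c_0>0$ independent of $\zeta$.

We have $u^TNu=0$, and $Nu$ lies in the eigenspace of $Z^*$ for $-\zeta$. The second-order eigenvalue perturbation formula therefore gives the coefficient $\|Nu\|^2/\zeta=1$ for $t^2$ in $s$. Put $a=\mathcal A(uu^T)$, so that $a\perp\nu$ and $\|a\|\le1$. Then
$$
\begin{aligned}
\theta_0&=\text{const}+\tfrac12w^TQw+O(|t|\|w\|^2+\|w\|^3),\\
s&=a^Tw+t^2+O(|t|^3+|t|\|w\|+\|w\|^2).
\end{aligned}\tag{17}
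$$
These are Taylor expansions of analytic functions, and they may be differentiated term by term.

**(iii) The region.** Put $L=50/c_0$ and $\chi=1+a^TQ^{-1}a\in[1,1+1/c_0]$. Since $\nu\to0$ as $\zeta\to0$, we can fix $\zeta$ so that
$$(2L+1)\|\nu\|^2\le\frac1{10(1+1/c_0)}.\tag{18}$$
For $t>0$, let $r=1+a^Tw/t^2$, and consider
$$\mathcal R:=\{y:\ 0<t\le\bar t,\quad\|w\|\le Lt^2,\quad\chi r\ge1/10\}.$$
On $\mathcal R$ we have $1/(10\chi)\le r\le L+1$. The quantity $\vartheta:=1/(\chi r+2)$ is bounded away from zero, and it satisfies $\vartheta\le10/21$ and $\vartheta r\le1$. All $O(\cdot)$ terms below are uniform on $\mathcal R$, and $\bar t>0$ is taken sufficiently small.

**(iv) The Newton direction.** On $\mathcal R$ we have $s=rt^2+O(t^3)>0$. So $Z(y)$ is nonsingular, and $V=\nabla^2\theta(y)$ is the only choice in Step 1. From (17),
$$\theta_t=2rt^3+O(t^4),\qquad\theta_w=Qw+rt^2a+O(t^3),$$
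$$\theta_{tt}=(4+2r)t^2+O(t^3),\qquad\theta_{tw}=2ta+O(t^2),\qquad\theta_{ww}=Q+aa^T+O(t).$$

Write a direction as $d=-xt\nu+t^2z$, with $x\in\mathbb R$ and $z\perp\nu$. Then
$$t^{-4}d^TVd=z^TQz+(a^Tz-2x)^2+2rx^2+O(t)(x^2+\|z\|^2).\tag{19}$$
This form is uniformly positive definite in $(x,z)$. In particular $V\succ0$, so (6) can be met.

The residual allowed by (6) is at most $\|\nabla\theta(y)\|^2=O(t^4)$. Divide the two components of the Newton equation by $t^3$ and $t^2$, respectively. Any direction satisfying (6) then solves the following system, up to $O(t)$ errors in the coefficients and right sides:
$$2(r+a^Tz-2x)-2rx=0,\qquad Q(w/t^2+z)+(r+a^Tz-2x)\,a=0.$$
Substitution shows that the exact solution is $x=\vartheta$, $z=-w/t^2-\vartheta rQ^{-1}a$, for which $r+a^Tz-2x=\vartheta r$. By (19), the system has a uniformly bounded inverse. Hence
$$x=\vartheta+O(t),\qquad w/t^2+z=-\vartheta rQ^{-1}a+O(t),\qquad r+a^Tz-2x=\vartheta r+O(t).\tag{20}$$

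With $g=\nabla\theta(y)$, we now have
$$-g^Td=d^TVd+O(t^5)\ge\big(2r\vartheta^2-O(t)\big)t^4,$$
$$\|g\|\,\|d\|^2\le\big((2L+1)\|\nu\|^2\vartheta^2+O(t)\big)t^4.$$
By (18), $(2L+1)\|\nu\|^2\le r$. So (7) holds, and the algorithm uses $d$.

**(v) Invariance.** Let $\alpha\in(0,1]$ be any step length, and mark the new point with a prime. By (20), $0<x\le0.48$. Hence $t'=(1-\alpha x)t\in[t/2,t]$. Moreover,
$$\|w'\|\le\Big((1-\alpha)L+\frac{2\alpha}{c_0}\Big)t^2=(1-0.96\alpha)Lt^2\le L(t')^2.$$
Again by (20), and since $r$ is bounded away from zero,
$$r'(1-\alpha x)^2=r+\alpha(a^Tz-2x)+\alpha^2x^2\ge r\big(1-\alpha(1-\vartheta+O(t))\big).\tag{21}$$

*Case 1: $\chi r\ge1/2$.* By (21), $\chi r'\ge\chi r\vartheta-O(t)\ge1/5-O(t)\ge1/10$.

*Case 2: $\chi r<1/2$.* Here $\vartheta>2/5$, so $x\ge0.39$ and the right side of (21) is at least $r(1-0.61\alpha)$. Since $(1-0.39\alpha)^2\le1-0.61\alpha$, we get $r'\ge r$.

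In both cases the new point lies in $\mathcal R$.

**(vi) Conclusion.** Start at $y^0=y^*+t_0\nu$ with any $t_0\in(0,\bar t\,]$. This point has $w=0$ and $r=1$, so it lies in $\mathcal R$. By (v), all iterates lie in $\mathcal R$, and $t_k\ge2^{-k}t_0$.

The eigenvalue of $X(y^k)$ in position $\operatorname{rank}X^*+1$ is $s(y^k)\ge t_k^2/(20\chi)$, while the corresponding eigenvalue of $X^*$ is zero. By Weyl's inequality,
$$\|X(y^k)-X^*\|\ge\frac{t_0^2}{20\chi}\,4^{-k}.$$
Inequality (4) holds for every minimizer of $\theta$, which completes the proof. □

## References

[1] F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[2] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

[3] D.W. Decker and C.T. Kelley, *Newton's method at singular points. I*, SIAM J. Numer. Anal. 17 (1980), pp. 66–70.

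[4] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, *Coordinate shadows of semidefinite and Euclidean distance matrices*, SIAM J. Optim. 25 (2015), pp. 1160–1178.

[5] C. Finger, *A methodology to stress correlations*, RiskMetrics Monitor, Fourth Quarter 1997.

[6] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984), pp. 109–124.

[7] N.J. Higham, *Factorizing complex symmetric matrices with positive definite real and imaginary parts*, Math. Comp. 67 (1998), pp. 1591–1599.

[8] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[9] H. Im, W.L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408, 2024.

[10] J. Malick, *A dual approach to semidefinite least-squares problems*, SIAM J. Matrix Anal. Appl. 26 (2004), pp. 272–284.

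[11] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

[12] H.-D. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 360–385.

[13] H.-D. Qi and D. Sun, *Correlation stress testing for value-at-risk: an unconstrained convex optimization approach*, Comput. Optim. Appl. 45 (2010), pp. 427–462.

[14] D.J. Rose, *Triangulated graphs and the elimination process*, J. Math. Anal. Appl. 32 (1970), pp. 597–609.

[15] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341, 2026.

[16] S.M. Serbin, *On factoring a class of complex symmetric matrices without pivoting*, Math. Comp. 35 (1980), pp. 1231–1234.

[17] D. Sun and J. Sun, *Semismooth matrix valued functions*, Math. Oper. Res. 27 (2002), pp. 150–169.

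[18] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim. 27 (2017), pp. 986–1009.

[19] S. Turkay, E. Epperlein, and N. Christofides, *Correlation stress testing for value-at-risk*, Journal of Risk 5(4) (2003), pp. 75–89.
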